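# A Shifted Linear Fit Finds Safe Monotonicity Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a bounded function of $d$ jointly Gaussian inputs that is monotonic in each input, with unknown directions. Call a choice of directions *$\varepsilon$-safe* if some function that is monotonic in those directions lies within $\varepsilon$ of $f$. We ask how much data is needed to make a safe choice when nothing is assumed about the covariance matrix. In this generality, no sample size is enough to learn $f$ or its true directions, and the signs of the least squares fit can be unsafe at any large sample size.

Nevertheless, safe directions can be found. With confidence $1-\delta$, the sample complexity is $(\Theta(1)/\varepsilon)^{2\lceil d/2\rceil}\log(1/\delta)$, with absolute constants. The bound is attained by an efficient rule that shifts the least squares fit before reading off its signs. The rule sometimes reverses a highly significant coefficient, and we show that every uniformly safe rule must do so.

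## 1 Introduction and Background

Before a monotonicity constraint can be imposed on a learning model, a direction must be chosen for each input. Sill and Abu-Mostafa [13] took the directions from the signs of a linear fit. Magdon-Ismail and Sill [10] justified this for several input distributions, including every Gaussian, by showing that the exact linear fit has the correct signs. Related population results appear in [18].

The finite sample bound of [10] is logarithmic in $d$, but it depends on the smallest standardized coefficient of the fit. That coefficient can be tiny for two reasons. A variable may hardly matter, and then its direction should hardly matter either. Alternatively, a variable may matter a great deal and be nearly determined by the others. Counting wrong signs does not distinguish these cases, so we measure a choice of directions by the approximation error that it forces on the model. This leads to our question.

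*Can directions that are safe to enforce be found from a number of samples that does not depend on the correlations among the inputs? If so, how many samples are needed?*

The closest question we know is Question 1 of [10], which asks how harmful the wrong directions of an exact linear fit can be. It involves neither sampling nor the choice of a rule. Approximate directions are estimated in [9], for the different purpose of testing distributions on the Boolean cube.

One could try to learn $f$ first. For independent inputs and fixed accuracy, monotonic classifiers can be learned from $\exp(\tilde O(\sqrt d))$ samples [3, 4], and regression rates are known for regular designs [8]. These results do not extend uniformly over covariances. For example, when $x_1$ and $x_2$ almost coincide, functions increasing in $x_1$ and decreasing in $x_2$ can imitate any function of $x_1$ of bounded variation. We know of no earlier finite bound for our question.

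### 1.1 Preliminary Definitions and Results

For $s\in\{\pm1\}^d$, let $K_s=\{u: s_iu_i\ge0\text{ for all }i\}$. A function $g$ is *monotonic with direction $s$* if $g(x+u)\ge g(x)$ for all $x$ and all $u\in K_s$. We write $\gamma$ for the standard normal density in any dimension, $|a|$ for the Euclidean norm, and $\|a\|_\Sigma=(a^T\Sigma a)^{1/2}$. We set $\operatorname{sign}(0)=1$.

**Definition 1.1** *A Gaussian problem is a distribution of $(x,y)$ such that*

*(i) $x$ is Gaussian on $\mathbb R^d$, with any mean and any invertible covariance $\Sigma$;*

*(ii) $f(x)=E[y\mid x]$ is monotonic with some direction $m$, and $|f|\le1$;*

*(iii) $E[e^{y^2/10}]\le2$.*

This covers regression with standard normal noise. It also covers classification with flip probability $p$, where $f$ is $1-2p$ times the classifier.

**Definition 1.2** *The cost of $s$ is*
$$\operatorname{cost}(s)=\inf\{E|f(x)-g(x)| : g\text{ is monotonic with direction }s\},$$
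*and $s$ is $\varepsilon$-safe if $\operatorname{cost}(s)\le\varepsilon$. Let $N(d,\varepsilon,\delta)$ be the least $N$ for which some rule, possibly randomized, turns $N$ independent samples from any Gaussian problem into an $\varepsilon$-safe $s$ with probability at least $1-\delta$.*

The linear fit has slope $w=\Sigma^{-1}\operatorname{Cov}(x,f)$. Since the fit is an orthogonal projection of $f$, we have $\|w\|_\Sigma\le1$. Let $\hat w$ be the ordinary least squares (OLS) slope, fitted with an intercept, and let $\hat\Sigma$ be the sample covariance.

**Lemma 1.3** *There is an absolute constant $C_0$ such that, if $0<\Delta\le1$ and $N\ge C_0(d+\log(1/\delta))/\Delta^2$, then with probability at least $1-\delta$,*
$$\|\hat w-w\|_\Sigma\le\Delta,\qquad \tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma. \tag{1}$$

**Proof:** By affine invariance, take $x$ standard normal. The vector $(1,x,y)$ has bounded sub-Gaussian norm. By [17, Theorem 5.39 and Remark 5.40], with the stated probability its empirical second moment matrix is within $\Delta/4$ of its expectation in operator norm. This gives the bounds on $\hat\Sigma$.

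Let $X$ be the block of that matrix belonging to $(1,x)$, let $\beta=E[y(1,x)]$, and let $b$ be the sample mean of $y(1,x)$. Since $|\beta|\le1$, the OLS error $X^{-1}[(b-\beta)+(I-X)\beta]$ has norm at most $\frac43\cdot\frac\Delta2$. ■

### 1.2 Contribution

Our main result (Theorem 3.1) is that, for absolute constants $c,C>0$ and all small $\varepsilon,\delta$,
$$(c/\varepsilon)^{2\lceil d/2\rceil}\log(1/\delta)\ \le\ N(d,\varepsilon,\delta)\ \le\ (C/\varepsilon)^{2\lceil d/2\rceil}\log(1/\delta).$$
The exponent is $2,2,4,4,6,6,\dots$ for $d=1,2,3,\dots$.

The upper bound uses only $\hat w$ and $\hat\Sigma$. The lower bound applies to all rules, even those that are told the input distribution. Thus, in the worst case, nonlinear methods can improve only the constant. At a fixed small accuracy, choosing directions for correlated inputs takes $e^{\Theta(d)}$ samples, which is more than is needed to learn a whole monotonic classifier of independent inputs.

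The unshifted OLS signs have no uniform guarantee, already for $d=2$ (Proposition 2.5). One might hope to keep the significant signs and treat the others more carefully. For $d=3$ this fails for every fixed significance threshold (Theorem 3.7).

The upper bound rests on an inequality that controls the cost of any choice of directions through the linear fit alone (Theorem 2.1). For Gaussian inputs, this is a bound of the kind sought in Question 1 of [10].

### 1.3 Paper Outline

Section 2 proves the cost inequality and gives the example on which OLS fails. Section 3 presents the shifted rule and the lower bounds. Section 4 closes with two open questions.

## 2 The Linear Fit Bounds the Cost of Wrong Directions

**Theorem 2.1 (Cost inequality.)** *In a Gaussian problem, let $a\in\mathbb R^d$ have no zero component, and let $s=\operatorname{sign}(a)$. Then*
$$\operatorname{cost}(s)\le2\sum_{i:\,s_iw_i<0}|w_i|\,\min\left\{\frac{\|a\|_\Sigma}{|a_i|},\ \sqrt{\Sigma_{ii}}\right\}.$$

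So a wrong direction is cheap if some linear function of small variance has the chosen signs and a much larger coefficient in that variable.

We first need a directed Poincaré inequality. Ferreira Pinto proved inequalities of this type for the uniform measure on a cube [5, 6], using directed optimal transport in [6]. We derive the Gaussian form from McCann's displacement interpolation [11]. Passing from density bounds on the interpolants to a Poincaré inequality is also a known method [12].

**Lemma 2.2** *Let $x$ be Gaussian with covariance $\Sigma$, let $F$ be bounded and $C^1$, and let $H\ge0$ be bounded and continuous. Suppose that*
$$-u^T\nabla F(x)\le H(x)\|u\|_{\Sigma^{-1}}\qquad\text{for all }x\text{ and all }u\in K_s.$$
*Then $\inf_gE|F-g|\le2E[H]$, where $g$ ranges over the monotonic functions with direction $s$.*

**Proof:** After an affine change of variables, $x$ is standard normal and the cone is $K=\{u:\alpha_i^Tu\ge0,\ i=1,\dots,d\}$, with linearly independent $\alpha_i$.

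*Duality.* The integrable monotonic functions form a convex cone in $L^1(\gamma)$. By the Hahn–Banach theorem, the infimum equals $E[qF]$ for some $q$ with $|q|\le1$ and $E[qg]\le0$ for every $g$ in that cone. Hence $q_+\gamma$ and $q_-\gamma$ have equal mass, and the second stochastically dominates the first. By Strassen's theorem [14], they have a coupling $\nu$ supported on $\{(x,x'):x'-x\in K\}$.

Restricting $\nu$ to a large bounded set changes $\int(F(x)-F(x'))\,d\nu$ arbitrarily little. It therefore suffices to prove
$$\int F(\rho_0-\rho_1)\,dx\le2E[H] \tag{2}$$
for boundedly supported densities $\rho_0,\rho_1\le\gamma$ that have such a coupling $\nu$.

*Transport.* Let $\psi(u)=\sum_i(\alpha_i^Tu)_-^3$ and $L_n(u)=|u|^2+n\psi(u)$. Then $L_n$ is $C^2$ and $\nabla^2L_n\succeq2I$. By the theorem of Gangbo and McCann [7], the coupling $\nu_n$ of $\rho_0,\rho_1$ that minimizes the integral of $L_n(x'-x)$ is given by a map $T(x)=x+U(x)$. Moreover, for $\rho_0$-almost every $x$, the point $T(x)$ attains the supremum in
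$$\varphi(x)=\sup_{x'}\,[\chi(x')-L_n(x'-x)],$$
where $\chi$ is a bounded function and $x'$ ranges over a fixed ball.

The function $\varphi$ is locally semiconvex, so it is twice differentiable almost everywhere in Alexandrov's sense. We work on a set of full $\rho_0$-measure where these properties hold. The function $\zeta\mapsto\varphi(\zeta)+L_n(T(x)-\zeta)$ is minimized at $x$. Hence
$$\nabla\varphi=\nabla L_n(U),\qquad \nabla^2\varphi+\nabla^2L_n(U)\succeq0.$$
It follows that
$$DT=\nabla^2L_n(U)^{-1}\left[\nabla^2L_n(U)+\nabla^2\varphi\right]$$
has real nonnegative eigenvalues. Put $T_t=x+tU$ and $J_t=\det DT_t$. The arithmetic–geometric mean inequality gives $J_t\ge J_1^t$.

For $0<t<1$ the map $T_t$ is injective. Indeed, suppose $x+tU=\tilde x+t\tilde U$. Comparing the two maximizers above gives
$$L_n(U)+L_n(\tilde U)\le L_n(tU+(1-t)\tilde U)+L_n(t\tilde U+(1-t)U).$$
Strict convexity forces $U=\tilde U$, and so $x=\tilde x$.

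The area formula [1, Section 5.5] gives $\int_S\rho_0\le\int_{T(S)}\gamma\le\int_S\gamma(T)J_1$ for every Borel subset $S$ of our set. Thus $\rho_0\le\gamma(T)J_1$ almost everywhere on it. Since also $\rho_0\le\gamma$,
$$\rho_0\le\gamma(x)^{1-t}\big(\gamma(T)J_1\big)^t\le\gamma(T_t)\,J_t\,e^{-t(1-t)|U|^2/2}.$$
Multiply by $|U|H(T_t)$ and use $\xi e^{-b\xi^2/2}\le(eb)^{-1/2}$ for $b>0$. Changing variables by the injective map $T_t$ and integrating in $t$, we obtain
$$\int\!\!\int_0^1|x'-x|\,H(x+t(x'-x))\,dt\,d\nu_n\le E[H]\int_0^1\frac{dt}{\sqrt{e\,t(1-t)}}=\frac{\pi}{\sqrt e}E[H]. \tag{3}$$

*Limit.* Comparison with $\nu$ shows that $\int\psi(x'-x)\,d\nu_n=O(1/n)$. The $\nu_n$ are supported in a fixed compact set. A weak limit point is therefore a coupling of $\rho_0,\rho_1$ that is supported on $\{x'-x\in K\}$ and satisfies (3). On this support, $F(x)-F(x')$ is at most the inner integral in (3). Since $\pi/\sqrt e<2$, this proves (2). ■

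**Proof: (Theorem 2.1.)** Let $R_i$ be the minimum in the statement. For $u\in K_s$ every product $a_ju_j$ is nonnegative, so
$$|a_iu_i|\le a^Tu\le\|a\|_\Sigma\|u\|_{\Sigma^{-1}}.$$
Also $|u_i|\le\sqrt{\Sigma_{ii}}\,\|u\|_{\Sigma^{-1}}$. Hence $|u_i|\le R_i\|u\|_{\Sigma^{-1}}$.

Suppose first that $f$ has a bounded continuous gradient. Coordinates with $s_i=m_i$ contribute nonnegatively to $u^T\nabla f$, so Lemma 2.2 applies with $H=\sum_{s_i\ne m_i}R_i|\partial_if|$. Gaussian integration by parts gives $E|\partial_if|=m_iw_i$, as in [10]. Therefore
$$\operatorname{cost}(s)\le2\sum_{s_i\ne m_i}R_i\,m_iw_i,\qquad m_iw_i\ge0,$$
which is the claim.

For general $f$, convolve with a narrow Gaussian kernel. This preserves monotonicity and the bound $|f|\le1$. The convolutions tend to $f$ in mean square, so their costs and linear fits converge. ■

**Corollary 2.3** *Let $V=\sum_i\sqrt{\Sigma_{ii}(\Sigma^{-1})_{ii}}$. Whenever (1) holds, $\operatorname{cost}(\operatorname{sign}\hat w)\le2V\Delta$.*

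**Proof:** If $\hat w_i$ has the wrong sign, then $|w_i|\le|\hat w_i-w_i|\le\Delta\sqrt{(\Sigma^{-1})_{ii}}$. Apply Theorem 2.1 with $a=\operatorname{sign}\hat w$. ■

Thus OLS needs only polynomially many samples when the variance inflation factors $\Sigma_{ii}(\Sigma^{-1})_{ii}$ are polynomially bounded.

### 2.1 A Counterexample for the OLS Directions

The dependence on $\Sigma$ in Corollary 2.3 cannot be removed. To show this we use the following lower bound on the cost.

**Lemma 2.4** *Let $p$ be the input density and let $u\in K_s$. Then*
$$\operatorname{cost}(s)\ge\frac12\int\big(f(x)-f(x+u)\big)_+\min\{p(x),p(x+u)\}\,dx.$$

**Proof:** If $g$ has direction $s$, then $(f(x)-f(x+u))_+\le|f-g|(x)+|f-g|(x+u)$. Multiply by the minimum and integrate. ■

**Proposition 2.5** *For every sufficiently large $N$, there is a noiseless Gaussian problem with $d=2$ on which $\operatorname{cost}(\operatorname{sign}\hat w)>1/15$ with probability at least $1/10$.*

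**Proof:** Let $z_1,z_2$ be independent standard normals, and set
$$x_1=z_1,\qquad x_2=z_1+z_2/\sqrt N,\qquad y=f(x)=\mathbf 1\{x_1>0\}-\mathbf 1\{x_2>1\}.$$
As $N\to\infty$, $f\to\mathbf 1\{0<z_1<1\}$ almost surely. Lemma 2.4 with $u=(1,1)$ gives
$$\liminf\operatorname{cost}(+,+)\ge\tfrac12P[1<z_1<2]>1/15.$$

We have $w\to(\gamma(0),-\gamma(1))$. The OLS slopes on $z_1$ and $z_2$ are $\hat w_1+\hat w_2$ and $\hat w_2/\sqrt N$. By Lyapunov's central limit theorem, $\hat w_1+\hat w_2\to\gamma(0)-\gamma(1)$ in probability, and $\hat w_2+\gamma(1)$ tends in law to a centered normal $Z$. The variance of $Z$ is the residual variance of $\mathbf 1\{0<z_1<1\}$ regressed on $z_1$, which is $0.200\ldots$. So the probability that both OLS signs are positive tends to $P[\gamma(1)<Z<\gamma(0)]\approx0.108$. ■

## 3 Safe Directions from a Finite Sample

Throughout this section, $k=\lceil d/2\rceil-1$ and $D=2k+2=2\lceil d/2\rceil$.

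**Theorem 3.1 (Sample complexity.)** *There are absolute constants $\varepsilon_0,c,C>0$ such that, for all $d\ge1$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/8$,*
$$(c/\varepsilon)^D\log(1/\delta)\le N(d,\varepsilon,\delta)\le(C/\varepsilon)^D\log(1/\delta).$$

This follows from Theorems 3.2 and 3.4 below, since factors polynomial in $d$ can be absorbed into $C^D$.

### 3.1 Shifting the OLS Estimator

**Theorem 3.2** *Let $0<\varepsilon\le1$. The rule below, which uses only $\hat w$, $\hat\Sigma$ and $\varepsilon$, returns $\varepsilon$-safe directions with probability at least $1-\delta$ whenever*
$$N\ge9C_0\,d^4\,(20/\varepsilon)^D\,(d+\log(1/\delta)).$$

The idea is to move $\hat w$ along a line until its doubtful coefficients are much larger than their errors. Other coefficients may change sign along the way. By Theorem 2.1 this is harmless, provided that we stop long after each such change.

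The line comes from Bang's sign-choosing argument for the plank problem [2].

**Lemma 3.3** *Given a positive definite $\hat\Sigma$, one can efficiently find $v$ with $\|v\|_{\hat\Sigma}\le1$ such that $|b_i|\le2d\,|v_i|\,\|b\|_{\hat\Sigma}$ for every vector $b$ and every $i$.*

**Proof:** Let $q_i$ be the unit vector along $\hat\Sigma^{-1/2}e_i$, and let $G=\sum_i\xi_iq_i$ for arbitrary signs $\xi_i$. While some $\xi_iq_i^TG<1/2$, reverse that $\xi_i$. Each reversal increases $|G|^2$ by more than 2, and $|G|\le d$, so there are at most $d^2/2$ reversals.

Take $v=\hat\Sigma^{-1/2}G/d$. Then $|v_i|\ge|\hat\Sigma^{-1/2}e_i|/(2d)$, while $|b_i|\le|\hat\Sigma^{-1/2}e_i|\,\|b\|_{\hat\Sigma}$. ■

**The rule.** Set $\theta=\varepsilon/20$, $\tau_j=\theta^{k+1-j}$ for $0\le j\le k+1$, and $r=\tau_0/d$.

1. Compute $v$ from Lemma 3.3 and the crossing times $t_i=-\hat w_i/v_i$.
2. If $|t_i|>r$ for every $i$, return $\operatorname{sign}(\hat w)$.
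3. Otherwise, at most $d-1$ of the $t_i$ lie outside $[-r,r]$. Negating $v$ and all the $t_i$ if necessary, arrange that at most $k$ of them exceed $r$.
4. Let $n_j=\#\{i:r<t_i\le\tau_j\}$, and let $J$ be the least $j\ge1$ with $n_j<j$. Return $\operatorname{sign}(\hat w+\tau_Jv)$.

The index $J$ exists because $n_{k+1}\le k$.

**Proof: (Theorem 3.2.)** By Lemma 1.3 we may assume (1) with $\Delta=r/(3d)$. Let $t_i^0=-w_i/v_i$. Lemma 3.3 gives
$$|t_i-t_i^0|\le2\sqrt2\,d\Delta\le r.$$
If the rule stops at step 2, then $\hat w$ and $w$ have the same signs, and the cost is zero by Theorem 2.1.

Otherwise, write $\tau=\tau_J$ and $a=\hat w+\tau v$, so that $a_i=v_i(\tau-t_i)$. By the choice of $J$, we have $n_J\le J-1$, and $n_{J-l}\ge J-l$ for $1\le l\le J$. Hence at most $l-1$ crossing times lie in $(\theta^l\tau,\tau]$. The $l$-th largest crossing time in $(r,\tau]$ is therefore at most $\theta^l\tau$. Since also $dr\le\theta\tau$,
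$$t_i\le\tau\ \Longrightarrow\ t_i\le\theta\tau,\qquad\qquad\sum_{r<t_i\le\tau}t_i\le\frac{\theta\tau}{1-\theta}. \tag{4}$$
In particular, no $a_i$ vanishes.

Now $w_i/a_i=-t_i^0/(\tau-t_i)$. If $t_i>\tau$, then $t_i^0>0$ and this ratio is positive. So $a_iw_i<0$ requires $t_i\le\theta\tau$ and $0<t_i^0\le t_i+r$. By (4),
$$\sum_{a_iw_i<0}\left|\frac{w_i}{a_i}\right|\le\frac{1}{(1-\theta)\tau}\left(2dr+\frac{\theta\tau}{1-\theta}\right)\le4\theta.$$
Finally, $\|a\|_\Sigma\le1+\Delta+\sqrt2\le5/2$. Theorem 2.1 bounds the cost by $2\cdot\frac52\cdot4\theta=\varepsilon$. ■

### 3.2 A Matching Lower Bound

**Theorem 3.4** *The lower bound of Theorem 3.1 holds even for rules that know the input distribution. For $d\ge3$, it holds already for classification with flip probability $1/4$.*

We hide the direction of one variable. An error in that variable is costly unless a second variable is also given the wrong direction. That error is costly unless a third is wrong too, and so on along a chain of length $k$, whose last error cannot be repaired. We need one chain for each value of the hidden direction, which accounts for $2k+1$ variables.

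**The construction.** Let $d\ge3$. Call the inputs $x_*$ and $x_i^+,x_i^-$ for $1\le i\le k$, with one further irrelevant input if $d$ is even. Unit vectors and components of $s$ are indexed in the same way. Fix $0<\lambda\le1/40$ and $B\ge1$, and set
$$\theta=4\lambda,\qquad\eta=\lambda/B,\qquad b_i=B\theta^{k-i},$$
$$\phi_k=1,\qquad\phi_i=(-1)^{k-i}(1-2\lambda)\quad(i<k).$$
The linear forms
$$\ell_1=\sum_i(x_i^++x_i^-),\qquad\ell_2=Bx_*+\sum_ib_i(x_i^+-x_i^-),\qquad\ell_3=\sum_i\phi_i(x_i^+-x_i^-)$$
are linearly independent. Complete them to a basis $\ell_1,\dots,\ell_d$. For a large $M$, give $x$ the Gaussian distribution under which
$$z=(\ell_1,\ \ell_2,\ \ell_3/M,\ \dots,\ \ell_d/M)$$
is standard normal.

Let $h$ be the continuous periodic function that rises from $-1$ to $1$ with slope $1-\lambda$ and falls back with slope $-(1+\lambda)$. Its period is $\Lambda=4/(1-\lambda^2)$. For $\sigma=\pm1$ and $\omega\in[1-\lambda/4,1]$, define
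$$A(x)=\ell_1+\sigma\eta\,\ell_2+h(\sigma\omega\ell_3).$$
The label is $\operatorname{sign}A(x)$, flipped with probability $1/4$, so $f=\frac12\operatorname{sign}A$.

**Lemma 3.5** *The function $f$ is monotonic. There is an absolute constant $c_1>0$ such that, for all sufficiently large $M$ and all $\sigma,\omega,s$, the following holds. If $s_*=-\sigma$, and either $s_k^\sigma=+1$ or $B=\theta^{-k}$, then $\operatorname{cost}(s)>c_1\lambda$.*

**Proof:** The slope of $A$ in $x_*$ is $\sigma\lambda$. Its slopes in $x_i^\pm$ are $1\pm\sigma(\eta b_i+\omega\phi_ih')$. For $i=k$, the bracket is $\lambda+\omega h'\in[-1,1]$. For $i<k$, its absolute value is at most $\lambda+(1-2\lambda)(1+\lambda)\le1$. Thus $f$ has direction $\sigma$ in $x_*$ and direction $+1$ in every $x_i^\pm$.

For the cost, we choose $u\in K_s$ and record $(u_1,u_2,u_3)=(\ell_1(u),\sigma\ell_2(u),\sigma\ell_3(u))$.

| Case | $u$ | $(u_1,u_2,u_3)$ |
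|---|---|---|
| (a) $s_k^\sigma=+1$ | $e_k^\sigma-\sigma e_*$ | $(1,\ 0,\ 1)$ |
| (b) $s_i^\sigma=+1$, $s_{i+1}^\sigma=-1$ | $e_i^\sigma-\theta e_{i+1}^\sigma$ | $(1-\theta,\ 0,\ \phi_i-\theta\phi_{i+1})$ |
| (c) $s_1^\sigma=-1$, $B=\theta^{-k}$ | $-\theta e_1^\sigma$ | $(-\theta,\ -1,\ -\theta\phi_1)$ |

Under the hypotheses, at least one case applies. In each case $|u_1|,|u_2|\le1$ and $|u_3|\le1.1$. Let $\alpha$ be the slope of $h$ for which $\alpha u_3<0$. We claim that
$$u_1+\eta u_2+\omega\alpha u_3\le-\lambda/2. \tag{5}$$

In (a), the left side is at most $1-(1-\lambda/4)(1+\lambda)\le-\lambda/2$. In (c), it is at most $-\theta$. In (b), $\phi_i$ and $\phi_{i+1}$ have opposite signs, so
$$\omega|\alpha u_3|\ge(1-\lambda/4)(1-\lambda)(1-2\lambda)(1+\theta)\ge(1-\theta)(1+\theta),$$
and the left side is at most $-\theta(1-\theta)$. This proves (5).

Let $S$ be the set of reals $\xi$ such that $h$ has slope $\alpha$ throughout the segment from $\xi$ to $\xi+\omega u_3$. It consists of one interval per period, of length at least $2/(1+\lambda)-1.1>\Lambda/5$. Consider the region
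$$\sigma\omega Mz_3\in S,\qquad|z_2|\le1,\qquad0<A(x)<\lambda/2.$$
On it, (5) gives $A(x+u)<0$, so $f(x)-f(x+u)=1$.

For fixed $z_3,\dots,z_d$ satisfying the first condition, the region has area $\lambda$ in $(z_1,z_2)$. Both $(z_1,z_2)$ and its shift by $u$ lie in $[-3,3]^2$, where the normal density is at least $c_0=\gamma(3)^2$. The other coordinates of $z$ shift by $O(1/M)$, which changes their law by $O(1/M)$ in total variation. Also, $\sigma\omega Mz_3$ modulo $\Lambda$ tends to the uniform distribution in total variation, uniformly in $\omega$. Lemma 2.4 now gives
$$\operatorname{cost}(s)\ge\tfrac12c_0\lambda\left(\tfrac15-o(1)\right).$$
Take $c_1=c_0/12$. ■

Next we show that a random frequency makes the oscillation look like noise. The same phenomenon gives the functions $\operatorname{sign}(\sin\omega x)$ infinite VC dimension [16].

Let $P_\sigma$ be the law of $N$ samples $(z,y)$ when $\omega$ is drawn once, uniformly from $[1-\lambda/4,1]$. Let $Q_\sigma$ be the law of one pair in which $z$ is standard normal, $y=\pm1$, and
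$$E[y\mid z]=\tfrac12\operatorname{clip}(z_1+\sigma\eta z_2),$$
where $\operatorname{clip}$ denotes truncation to $[-1,1]$.

**Lemma 3.6** *For fixed $N$, $P_\sigma\to Q_\sigma^N$ in total variation as $M\to\infty$. Consequently, uniformly over all rules,*
$$P_+[s_*=-1]+P_-[s_*=+1]\ge\tfrac12e^{-4N\eta^2/3}-o(1). \tag{6}$$

**Proof:** Condition on the $N$ vectors $z^{(n)}$. Almost surely, $\sum_nj_nz_3^{(n)}\ne0$ for every nonzero integer vector $j$. For each such $j$,
$$E_\omega\exp\Big(2\pi\mathrm i\,\omega M\sum_nj_nz_3^{(n)}/\Lambda\Big)\to0.$$
So the phases $\sigma\omega Mz_3^{(n)}$ modulo $\Lambda$ tend in law to independent uniform phases.

Each pattern of unflipped labels corresponds to a product of arcs, so its probability converges. At a uniform phase, $h$ is uniform on $[-1,1]$, and hence $E\operatorname{sign}(\xi+h)=\operatorname{clip}(\xi)$. The conditional law of the labels therefore tends to their conditional law under $Q_\sigma^N$. Dominated convergence gives the first claim.

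Under $Q_+$ and $Q_-$, the conditional probabilities of $y=1$ lie in $[\frac14,\frac34]$ and differ by at most $\eta|z_2|/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q_+\|Q_-)\le\tfrac{16}{3}\cdot\tfrac{\eta^2}{4}.$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [15, Lemma 2.6]. The bijection between $x$ and $z$ does not depend on $\sigma$ or $\omega$, so (6) follows. ■

**Proof: (Theorem 3.4.)** Let $d\ge3$ and $\varepsilon\le\varepsilon_0=c_1/40$. Take $\lambda=\varepsilon/c_1$ and $B=\theta^{-k}$, so that $\eta=\theta^{k+1}/4$. By Lemma 3.5, for large $M$ every $\varepsilon$-safe $s$ has $s_*=\sigma$. A successful rule thus makes the left side of (6) at most $2\delta$. Letting $M\to\infty$ and using $\delta\le1/8$,
$$N\ge\frac{3}{4\eta^2}\log\frac1{4\delta}\ge\theta^{-D}\log\frac1\delta=\Big(\frac{c_1}{4\varepsilon}\Big)^D\log\frac1\delta.$$

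For $d\le2$, take standard normal inputs, $y=\pm1$, and $f=2\sigma\varepsilon\operatorname{sign}(x_1)$. Pairing $x_1$ with $-x_1$ shows that $s_1=-\sigma$ costs at least $2\varepsilon$. The divergence between the two problems is at most $22\varepsilon^2$ per sample. The same testing inequality gives $N\ge(22\varepsilon^2)^{-1}\log(1/(4\delta))$, as required. ■

For $d\ge3$, Theorem 3.1 also holds if the cost is defined by mean squared error. Truncating $g$ to $[-1,1]$ shows that the squared-error cost is at most $2\operatorname{cost}(s)$. For our two-valued targets, rounding $g$ to $\pm\frac12$ shows that it is at least $\operatorname{cost}(s)/4$.

### 3.3 Significant Signs Must Sometimes Be Reversed

Say that a rule *respects the threshold $T$* if it returns $s_i=\operatorname{sign}(\hat w_i)$ whenever
$$\sqrt N\,|\hat w_i|\ge T\sqrt{(\hat\Sigma^{-1})_{ii}}.$$
This is the usual significance test with unit residual variance. The rule may choose the remaining signs in any way.

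**Theorem 3.7** *Let $d=3$. There is an absolute constant $c'>0$ such that, for every $T\ge1$ and all sufficiently large $N$, every rule that respects the threshold $T$ has a Gaussian problem on which $\operatorname{cost}(s)>c'/T$ with probability at least $1/5$.*

**Proof:** Use the construction with $k=1$, $\lambda=c_2/T$ and $B=4\lambda\sqrt N$, where $c_2$ is a small absolute constant. Then $\eta=1/(4\sqrt N)$, and $B\ge1$ for large $N$.

Under $Q_\sigma$, the linear fit in the coordinates $z$ has slope $\kappa(1,\sigma\eta,0)$, where
$$\kappa=\tfrac12P[\,|z_1+\sigma\eta z_2|<1\,]\ge0.3.$$
The vector $e_1^\pm$ has $z$-coordinates $(1,\pm B,\pm1/M)$. For each of the two variables $x_1^\pm$, therefore,
$$w_i\ge\kappa(1-\lambda)\ge\tfrac14,\qquad\sqrt{(\Sigma^{-1})_{ii}}\le2B.$$
Apply Lemma 1.3 to $Q_\sigma$, which is itself a Gaussian problem. With probability at least $0.99$, both variables satisfy
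$$\frac{\sqrt N\,\hat w_i}{\sqrt{(\hat\Sigma^{-1})_{ii}}}\ge\frac1{\sqrt2}\Big(\frac1{32\lambda}-C_1\Big)\ge T,$$
where $C_1$ is absolute and $c_2$ is chosen small enough. The rule then returns $s_1^+=s_1^-=+1$. By Lemma 3.6, this has probability at least $0.99-o(1)$ under $P_\sigma$.

By (6), for one value of $\sigma$ we have $P_\sigma[s_*=-\sigma]\ge\frac14e^{-1/12}-o(1)$, and $\frac14e^{-1/12}>0.22$. For large $M$, both events thus occur together with probability at least $1/5$ under $P_\sigma$, and hence for some fixed $\omega$. When they do, Lemma 3.5 gives $\operatorname{cost}(s)>c_1c_2/T$. ■

## 4 Conclusion

For Gaussian inputs, the OLS estimator and the sample covariance are enough to choose safe monotonicity directions at the optimal worst-case rate. The signs of the estimator suffice when collinearity is moderate. Under arbitrary collinearity, the required sample size is finite but exponential in $d$, and some well-determined signs have to be given up. Our hard instances are very ill-conditioned, as Corollary 2.3 shows they must be. Safety concerns only approximation error, and a safe choice may constrain the model less than the true directions would.

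Two questions remain open.

**Question 1** *What is the sample complexity when every variance inflation factor is at most a given bound?* Corollary 2.3 and Theorem 3.2 give two upper bounds, and we do not know how close their minimum is to the truth.

**Question 2** *Does the exponent $2\lceil d/2\rceil$ persist for the other Mahalanobis densities of [10]?* The rule of Section 3.1 makes sense for them, but our proof of Lemma 2.2 uses the strong log-concavity of the Gaussian.
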